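\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{criterion}{Criterion}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{Asymptotically Sharp Integer Criteria for the Equivalence of Ex-ante and Ex-post Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ex-ante and ex-post efficiency coincide at a preference profile exactly when no multiset of Pareto optimal outcomes dominates another of the same size. With $m$ such outcomes, Echenique, Root, and Sandomirskiy showed that multiplicities up to $m^{m/2}$ suffice. For $n\ge2$ agents, we replace this bound by an explicit number $H(n,m)\le\min\{n^{m/2},4(m/4)^{m/2}\}$. The new bound is optimal up to a factor $e^{o(m)}$ whenever $n$ and $m$ both tend to infinity, at any relative rate, even for strict preferences. The same number governs the size of integer utilities that witness efficiency, up to an additional factor $n$ and with indifferences allowed.
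\end{abstract}

\section{Introduction}

A planner who randomizes over Pareto optimal outcomes may end up with a lottery that every agent would gladly exchange for another. Such a lottery is ex-post efficient but not ex-ante efficient. \citet{ERS}, henceforth ERS, characterize the preference profiles at which this cannot happen. The two notions coincide if some utility representation gives all Pareto optimal outcomes equal welfare. Otherwise there are two equally long lists of Pareto optimal outcomes such that a uniform draw from the first dominates a uniform draw from the second.

The second condition is a finite test because the repetitions in the lists can be bounded. With $m$ Pareto optimal outcomes, ERS prove the bound $m^{m/2}$ and exhibit twelve agents for whom some repetition is needed. Repetitions can in fact be needed with only three agents.

\begin{example}\label{ex}
An outcome is a vector of three transfers adding up to zero, and each agent prefers a larger transfer for herself. Write $[x]$ for the uniform lottery over the cyclic shifts of $x$, and take the thirteen outcomes that occur in
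\[
p=\tfrac13[0,0,0]+\tfrac13[-2,1,1]+\tfrac13[2,-1,-1],\qquad
q=\tfrac23[1,-1,0]+\tfrac13[2,-2,0].
\]
The two lotteries give each agent the same distribution of transfers. If agents break ties in favor of outcomes used by $q$, then $q$ dominates $p$. As shown in Section~\ref{pf:three}, all outcomes remain Pareto optimal, and every improvement of any lottery is proportional to $q-p$. The dominated list must therefore contain $(0,0,0)$ at least three times.
\end{example}

How many repetitions can $n$ agents require? The answer is governed by
\begin{equation}\label{H}
H(n,m)=\left(\frac{m^{m-1}}{k_1^{k_1}\cdots k_n^{k_n}}\right)^{1/2},
\end{equation}
where the positive integers $k_i$ are as equal as possible subject to $\sum_i(k_i-1)=m-2$. We show that $H(n,m)$ repetitions always suffice (Criterion~\ref{crit}). For three agents and twenty outcomes, this lowers the bound from more than $10^{13}$ to less than $3100$. Our main result, Theorem~\ref{main}, shows that $e^{-o(m)}H(n,m)$ repetitions can be necessary as $\min\{n,m\}\to\infty$.

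The welfare condition has a parallel refinement. Integer utilities of size $nm^3H(n,m)$ suffice. When indifferences are allowed, size $e^{-o(m)}H(n,m)$ can be necessary in the same limit. For a fixed number $n\ge3$ of agents, we prove that the number of repetitions grows exponentially in $m$, but we do not determine the exact base.

\subsection{Related Literature}

\citet{BM} brought out the gap between the two efficiency notions in random assignment. The welfare characterization of ex-ante efficiency is due to \citet{McL} in that model and to \citet{Car} in general. \citet{Fis} and \citet{Aziz} give conditions in terms of multisets, without bounds on multiplicities. We know of no earlier improvement of the ERS bound. Our upper bounds follow their method of extreme solutions and determinants. The added ingredient is that the upper contour sets of one agent are nested.

The closest lower bounds concern arbitrary zero-one linear systems. They go back to work on threshold gates by \citet{Has} and \citet{AV}. Using a matrix of Okechukwu, \citet[Proposition~3.1]{Han} obtains systems in at most $m$ unknowns whose smallest nonzero integer solution has size $m^{m/2}2^{-m+o(m)}$, with a better error term than ours. Spending two agents on each equation, one can deduce the case $n\ge2m$ of Theorem~\ref{main}(1) from that result. It could also supply the matrices for our dichotomous lower bound. Our contribution is the sharp dependence on the number of agents, including the whole range $n<m$, in which one agent may have to carry several equations.

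The proofs borrow several ideas. We pass from difference matrices to arrays as in \citet{BB}, adapt the subspace estimate of \citet{Odl}, and simplify the Smith form by a low-rank modification in the spirit of \citet{EGV}. Appendix~\ref{appA} flattens Fourier coefficients with quadratic phases and then packs the frequencies. As we recall it, this is the strategy of \citet{OAI} for Littlewood polynomials, although no result of that paper is used. We do use theorems of \citet{Kahn} and \citet{Iwa}, which are stated where needed.

\section{Preliminaries}

There are $n\ge2$ agents, each with a weak order $\succeq_i$ on a finite set $X$ of outcomes. A preference is \emph{strict} if it has no ties and \emph{dichotomous} if it has at most two indifference classes. Its \emph{upper contour sets} are the sets $\{y:y\succeq_i x\}$. A \emph{representation} of the profile consists of utility functions $u_i$ with $u_i(x)\ge u_i(y)$ exactly when $x\succeq_i y$. Its \emph{welfare} is $\sum_i u_i$.

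For $\alpha\in\R^X$, write $\alpha(U)=\sum_{x\in U}\alpha_x$. The \emph{cone} of the profile is
\[
C=\{\alpha:\ \alpha(X)=0,\ \ \alpha(U)\ge0\text{ for every upper contour set $U$ of every agent}\}.
\]
A vector in $C$ is \emph{improving} if one of these inequalities is strict. A lottery $q$ \emph{dominates} $p$ if $q-p$ is improving, and undominated lotteries are \emph{ex-ante efficient}. An outcome is \emph{Pareto optimal} if no other outcome dominates it. Lotteries supported on the set $X^*$ of Pareto optimal outcomes are \emph{ex-post efficient}.

A \emph{certificate} is an improving vector for the profile restricted to $X^*$. The positive and negative parts of an integer certificate are the multiplicities in the two lists of the introduction. We start from two known facts.
\begin{itemize}
\item A lottery is ex-ante efficient if and only if it is supported on the welfare maximizers of some representation \citep{Car}.
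\item The two efficiency notions coincide if and only if there is no certificate (ERS, Criterion~1).
\end{itemize}

We also record some properties of $H(n,m)$ for $m\ge2$. Since $k\ln k$ is convex, nearly equal $k_i$ maximize \eqref{H} among positive integers with $\sum_i(k_i-1)=m-2$. In particular, $H$ is nondecreasing in $n$. Raising $m$ and one $k_i=k\le m-1$ by one multiplies the fraction in \eqref{H} by $m(1+1/m)^m/\big((k+1)(1+1/k)^k\big)$, which lies in $[1,em/4]$. Hence
\begin{equation}\label{H1}
H(n,m)\le H(n,m+1)\le\sqrt m\,H(n,m).
\end{equation}
Convexity gives $\prod_i k_i^{k_i}\ge((m+n-2)/n)^{m+n-2}\ge(m/n)^{m-1}$. Also $k^k\ge4^{k-1}$, with equality for $k\le2$. Therefore
\begin{equation}\label{H2}
H(n,m)\le n^{(m-1)/2},\qquad H(n,m)\le m^{(m-1)/2}2^{2-m},
\end{equation}
and the second bound is an equality for $n\ge m-2$. Finally, with $\rho=m/n$, the bounds $k_i\le\rho+2$ and $\sum_i k_i\le m+n$ give
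\begin{equation}\label{H3}
2\ln H(n,m)\ge m\ln n-m\,\eta(\rho)-\ln m,\qquad
\eta(\rho)=\ln\Big(1+\frac2\rho\Big)+\frac{\ln(\rho+2)}{\rho}.
\end{equation}

\section{Geometry and arithmetic of ex-ante efficiency}

Both upper bounds come from one volume estimate.

\begin{lemma}\label{vol}
Let $Y$ be a set of $s$ outcomes. Let $M$ have $d$ linearly independent rows in $\R^Y$: the all-ones vector and, for each $i$, the indicators of $k_i-1$ upper contour sets of agent $i$ restricted to $Y$. Then $\det MM^T\le s^d/\prod_i k_i^{k_i}$.
\end{lemma}

\begin{proof}
Project the contour rows onto the orthogonal complement of $\one$. Let $G_i$ be the Gram determinant of agent $i$'s projected rows, with $G_i=1$ if she has none. Fischer's inequality gives $\det MM^T\le s\prod_iG_i$. Her sets are nested and cut $Y$ into $k_i$ blocks. Subtracting consecutive rows shows that $sG_i$, the Gram determinant of her rows together with $\one$, is the product of the block sizes. This product is at most $(s/k_i)^{k_i}$.
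\end{proof}

The bound is at most $H(n,s)^2$ when $d=s-1$, and at most $H(n,s+1)^2$ when $d=s$. This leads to a quantitative form of Carroll's theorem.

\begin{proposition}\label{support}
Let $|X|=m\ge2$, and let $p$ be a lottery.
\begin{enumerate}
\item If $p$ is ex-ante efficient, it is supported on the welfare maximizers of a representation with integer values in $[0,nm^3H(n,m)]$.
\item Otherwise, there is an improving integer vector $\alpha$ that is nonnegative outside the support of $p$ and satisfies $\|\alpha\|_2\le H(n,m)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) For each agent, list the indicators of her upper contour sets other than $X$. Up to a constant, her utility functions are the strictly positive combinations of these vectors. Add to the list the unit vectors of the outcomes outside the support of $p$. Let $\Lambda$ be the cone of nonnegative coefficient vectors for which the combination of all listed vectors is constant on $X$. By Carroll's theorem, some point of $\Lambda$ is positive in all contour coordinates. Each of these at most $n(m-1)$ coordinates is therefore positive on some extreme ray.

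The support of an extreme ray is a minimal linearly dependent family modulo constants, say of $s\le m$ vectors. Together with $\one$, they span a space of dimension $s$. Choose $s$ outcomes such that restriction to them is injective on this space. By Cramer's rule, the ray has an integer generator whose nonzero coordinates are, up to sign, $s\times s$ determinants containing the row $\one$. Expand along the unit rows and apply Lemma~\ref{vol}. Each coordinate is at most $H(n,m+1)$.

Add up one such generator for each contour coordinate. The resulting contour coefficients define an integer representation whose welfare is maximal on the support of $p$. Its values are at most $n(m-1)mH(n,m+1)$, and \eqref{H1} gives the claim.

(2) Let $q$ dominate $p$. Intersect $C$ with the orthant in which $\alpha_x\le0$ if $q_x<p_x$ and $\alpha_x\ge0$ otherwise. This pointed rational cone contains $q-p$, so one of its extreme rays is improving. Let $\alpha$ be the shortest nonzero integer vector on that ray, and let its support $Y$ have size $s\ge2$.

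By extremality, the constraints of $C$ that bind at $\alpha$ have rank $s-1$ when restricted to $Y$. Let the rows of $M$ be a basis of these constraints that includes $\one$. The signed maximal minors of $M$ form a nonzero integer vector in its kernel, and hence an integer multiple of $\alpha$. The Cauchy--Binet formula gives $\|\alpha\|_2^2\le\det MM^T\le H(n,s)^2\le H(n,m)^2$.
\end{proof}

\section{Sharp bounds for the equivalence of ex-ante and ex-post efficiency}

The following criterion strengthens parts (d) and (f) of Criterion~1 in ERS.

\begin{criterion}\label{crit}
For a profile with $n$ agents and $m\ge2$ Pareto optimal outcomes, these statements are equivalent:
\begin{itemize}
\item[(a)] Every ex-post efficient lottery is ex-ante efficient.
\item[(b)] The profile restricted to $X^*$ has a representation with constant welfare and integer values in $[0,nm^3H(n,m)]$.
\item[(c)] There is no integer certificate $\alpha$ with $\|\alpha\|_2\le H(n,m)$.
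\end{itemize}
\end{criterion}

\begin{proof}
Statement (a) says that there is no certificate. Equivalently, the uniform lottery on $X^*$ is ex-ante efficient in the restricted profile. Apply Proposition~\ref{support} to this lottery, and use Carroll's theorem for (b)$\Rightarrow$(a).
\end{proof}

Our main result shows that $H$ is the correct scale in both conditions.

\begin{theorem}\label{main}
For every $\eps>0$ there is $n_0$ such that, for all $n,m\ge n_0$, the following two profiles exist. Each has at most $n$ agents and at most $m$ outcomes, all Pareto optimal.
\begin{enumerate}
\item A profile of strict preferences at which the two efficiency notions differ, the certificates form a single ray, and every integer certificate has $\|\alpha\|_\infty\ge e^{-\eps m}H(n,m)$.
\item A profile of weak orders at which the two notions coincide, and every integer representation with constant welfare has $u_i(x)-u_i(y)\ge e^{-\eps m}H(n,m)$ for some $i,x,y$.
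\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:main}. Part (2) matches condition (b) up to $e^{o(m)}$ provided that $\ln n=o(m)$.

To restate part (1), consider all profiles with at most $n$ agents and at most $m$ Pareto optimal outcomes that have a certificate. Let $R(n,m)$ be the least nonnegative integer such that each of them has an integer certificate with $\|\alpha\|_\infty\le R(n,m)$. Criterion~\ref{crit} and Theorem~\ref{main}, together with \eqref{H2} and \eqref{H3}, give the following.

\begin{corollary}\label{asym}
As $\min\{n,m\}\to\infty$, we have $R(n,m)=e^{-o(m)}H(n,m)$. In this limit, $R(n,m)^{1/m}\sim\sqrt n$ if $m/n\to\infty$, and $R(n,m)^{1/m}\sim\sqrt m/2$ if $n\ge m$.
\end{corollary}

\section{Dichotomous preferences}

For dichotomous preferences, ERS bound the repetitions in terms of $n$ alone. Their bound is $w^{w/2}$ with $w=\binom{n}{\lfloor n/2\rfloor}$, which is doubly exponential. The next result shows that the best such bound is $n^{n/2}2^{-n+o(n)}$.

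\begin{proposition}\label{dich}
Let $m\ge2$ and $\ell=\min\{m,n+1\}$. Consider dichotomous profiles with at most $n$ agents and at most $m$ Pareto optimal outcomes. If such a profile has a certificate, it has an integer one with $\|\alpha\|_2\le\ell^{(\ell-1)/2}2^{2-\ell}$. As $\ell\to\infty$, some such profile has a certificate, and all its integer certificates satisfy $\|\alpha\|_\infty\ge\ell^{\ell/2}2^{-\ell-o(\ell)}$.
\end{proposition}

The proof is in Section~\ref{pf:dich}.

\section{Social choice domain}

For strict preferences, ERS characterize equivalence by forbidding certain restrictions of the profile to Pareto optimal outcomes, called ballot-counting profiles. Example~\ref{ex} extends to an infinite family of minimal obstructions with three agents.

\begin{proposition}\label{three}
For every $J\ge1$, there is a strict profile with three agents and $6J+7$ outcomes, all Pareto optimal, at which the two efficiency notions differ. Every integer certificate has $\|\alpha\|_\infty\ge2^J$. The notions coincide on every restriction to a nonempty proper subset of the outcomes.
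\end{proposition}

The proof is in Section~\ref{pf:three}. It follows that no finite list of forbidden restrictions characterizes equivalence, even for three agents. We also obtain the order of growth of $\ln R$ without assuming that $n$ is large.

\begin{corollary}
Uniformly over $n\ge3$ and $m\ge13$, $\ \ln R(n,m)=\Theta(m\ln\min\{n,m\})$.
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{H2}. When $\min\{n,m\}$ exceeds a large constant, the lower bound follows from Corollary~\ref{asym} and \eqref{H3}, applied with $\min\{n,m\}$ agents. Otherwise use Proposition~\ref{three} with $J=\lfloor(m-7)/6\rfloor$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{main}}\label{pf:main}

For part (1), it is enough to construct a profile whose cone is a line. Call an integer vector \emph{primitive} if its coordinates have greatest common divisor one.

\begin{lemma}\label{ties}
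Suppose that the cone of a profile is $\R\alpha$, where $\alpha$ is primitive and $\|\alpha\|_\infty\ge2$. Break all ties so that, within each indifference class, outcomes with $\alpha_x>0$ come first. Then all outcomes are Pareto optimal, and the certificates are exactly the positive multiples of $\alpha$.
\end{lemma}

\begin{proof}
Both $\alpha$ and $-\alpha$ belong to the old cone, so $\alpha$ sums to zero on every indifference class. Its partial sums along each new order are therefore nonnegative, and they are not all zero. The new cone is contained in the old one, so it equals $\R_+\alpha$. If an outcome $x$ dominated $y$, this cone would contain $\one_{\{x\}}-\one_{\{y\}}$, contrary to the assumptions on $\alpha$.
\end{proof}

A zero-one matrix is \emph{layered} if its rows are divided into groups, called layers, such that rows in one layer have disjoint supports. Each layer will be assigned to one agent. The next two lemmas are proved in Appendices~\ref{appA} and~\ref{appB}. In both, $K$ is fixed and the error terms depend only on $K$ and $r$.

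\begin{lemma}\label{det}
Let $k_1,\dots,k_n\in\{2,\dots,K+1\}$ and $r=\sum_i(k_i-1)$. There is an $r\times r$ layered matrix $A$, with layers of sizes $k_i-1$, such that $(\det A)^2\ge e^{-o(r)}r^r/\prod_i k_i^{k_i}$.
\end{lemma}

A large determinant does not by itself force large integer solutions, because the minors in Cramer's rule may have a large common factor. The second lemma removes that factor.

\begin{lemma}\label{denom}
Let $r$ be large, and let $A$ be an $r\times r$ layered matrix with at most $K$ rows per layer and $|\det A|\ge2^r$. There are a square matrix $B$ of order at most $r+\lceil r^{2/3}\rceil$ and vectors $b,c$, all with entries in $\{0,\dots,r^5\}$, such that:
\begin{enumerate}
\item the upper-left $r\times r$ block $A'$ of $B$ is layered, with the same layers as $A$;
\item $|\det B|\ge e^{-o(r)}|\det A|$;
\item the fraction $c^TB^{-1}b$ has denominator $|\det B|$ in lowest terms.
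\end{enumerate}
\end{lemma}

We now turn these matrices into preferences.

\begin{lemma}\label{profiles}
Fix an integer $K\ge1$ and $\eps>0$. Let $m$ be sufficiently large, $n\ge m/K$, and $t\ge1$, and put $L=(e^{-\eps m}H(n,m))^t$. Among profiles with at most $n$ agents and at most $tm$ outcomes, there are:
\begin{enumerate}
\item one whose cone is $\R\alpha$, with $\alpha$ primitive and $\|\alpha\|_\infty\ge L$, and which is dichotomous if $K=t=1$;
\item one that has a representation with constant welfare, and in which every such integer representation gives some agent a utility range of at least $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
The numbers $k_i$ in \eqref{H} are at most $K+1$, and at least $(m-2)/K$ of them exceed one. Discard those equal to one and $g=\lceil m^{3/4}\rceil$ others. Apply Lemmas~\ref{det} and~\ref{denom} to the rest. There are at most $n-g$ layers, and $m-2-Kg\le r\le m-2-g$. Thus $r^r=e^{-o(m)}m^m$, and
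\[
D:=|\det B|\ge e^{-\eps m}H(n,m)
\]
for large $m$, with $D\ge2$. Both constructions below use $O(r^{2/3}\log r)$ additional agents, and $O(r^{2/3}\log r)$ additional outcomes in each of $t$ copies. These numbers are smaller than $g$ for large $m$, so the size restrictions will hold.

\smallskip\noindent\emph{Zero-sum equations.}
A zero-sum equation requires a set of unknowns to add up to zero. A \emph{step} introduces a new unknown $z$ with the equation $z+\sum_{v\in S}v=0$, where $S$ is a set of existing unknowns. Every old solution extends uniquely. A bounded number of steps can negate, copy, add, or double unknowns. By binary expansion and Horner's rule, $O(\log r)$ steps can thus store the value of any linear form with coefficients in $\{0,\dots,r^5\}$ in a new unknown. One more zero-sum equation sets this value to zero.

\smallskip\noindent\emph{Construction (1).}
Start with the system
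\begin{equation}\label{sys}
B\xi+by=0,\qquad c^T\xi+w=0.
\end{equation}
Its solutions form a line on which $w=(c^TB^{-1}b)y$. Hence $y/w$ has numerator $\pm D$ in lowest terms.

Call the first $r$ equations \emph{main}. Besides $\xi_1,\dots,\xi_r$, they involve $O(r^{2/3})$ unknowns $v$. For each such $v$ and each $0\le l\le5\log_2r$, create $K$ copies of $2^lv$. Using binary expansions, rewrite the main equations as zero-sum equations, with different equations in a layer using different copies. The main equations of layer $i$ then have pairwise disjoint supports $S_{i,1},\dots,S_{i,k_i-1}$.

Impose each of the other equations in \eqref{sys} by $O(\log r)$ steps and one further equation. In the same way, impose
\begin{equation}\label{force}
\sum_i\sum_{j=1}^{k_i-1}\ \sum_{v\in S_{i,1}\cup\dots\cup S_{i,j}}v=0.
\end{equation}
This equation has coefficients at most $r$ and follows from the main equations. Call all zero-sum equations other than the main ones \emph{auxiliary}.

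Let $X$ consist of the unknowns and one extra outcome, whose coordinate is determined by $\alpha(X)=0$. The agent of layer $i$ has indifference classes $S_{i,1},\dots,S_{i,k_i-1}$, from best to worst, followed by a class containing all other outcomes. For each auxiliary equation with support $S$, add two dichotomous agents, with top classes $S$ and $X\setminus S$.

A vector in the cone satisfies every auxiliary equation, and hence \eqref{force}. Each innermost sum in \eqref{force} is the weight of an upper contour set and is nonnegative. All these sums therefore vanish, so the main equations hold. Conversely, every solution belongs to the cone. The cone is thus a rational line, and the profile is dichotomous if $K=1$.

For $t>1$, take copies $X_1,\dots,X_t$ of $X$. Each existing agent ranks the copies in this order and keeps her preference within each. Add one agent whose indifference classes are the copies in reverse order. This forces $\alpha(X_j)=0$, so the restriction of $\alpha$ to each copy lies on the original line. Add two more agents whose classes are the pairs $\{y_j,w_{j+1}\}$ for $j<t$ and the set of remaining outcomes, ranked in opposite orders. They impose exactly the equations
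\begin{equation}\label{link}
y_j+w_{j+1}=0\qquad(j<t).
\end{equation}
For every $t\ge1$, the cone is now a rational line on which $y_t/w_1=\pm(y/w)^t$. At a nonzero integer point, $y_t$ is a nonzero multiple of $D^t\ge L$.

\smallskip\noindent\emph{Construction (2).}
Start instead with $B^T\xi+cy=0$ and $b^T\xi+w=0$, which gives the same ratio $y/w$. Group $\xi_1,\dots,\xi_r$ according to the layers of $A'$. Every other unknown, including those introduced later, forms its own group.

Convert to zero-sum equations as before, omitting \eqref{force}. Each main equation contains at most one unknown from each group, because it comes from a column of $A'$. To give the auxiliary equations the same property, compute every subset sum in at most $K$ parts, each meeting every group at most once. This changes their number by a bounded factor. Take $t$ copies of the system, merge corresponding groups, and add \eqref{link}. The property is preserved. The solutions again form a line, and its nonzero integer points have $|y_t|\ge D^t$. Every unknown occurs in some equation, since the line is not a coordinate axis.

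Now let the agents be the groups, and let the outcomes be the equations together with one extra outcome $o$. Fix a nonzero solution. Define $u_i(x)$ as the value of the unknown of group $i$ in equation $x$, or as zero if there is none. Put $u_i(o)=0$. These utilities define a profile, and their welfare is identically zero.

Take any integer representation $(u_i')$ of this profile with constant welfare, shifted so that $u_i'(o)=0$. If $z$ is an unknown of group $i$, agent $i$ is indifferent among all equations containing $z$. Assign their common $u_i'$-value to $z$. She is also indifferent between $o$ and every equation that misses her group. Zero welfare therefore says that the assigned integers solve the system. The value assigned to $y_t$ is nonzero, because its agent is not indifferent between $o$ and the equations containing $y_t$. Her utility range is at least $D^t\ge L$.
\end{proof}

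\begin{proof}[Proof of Theorem~\ref{main}]
Choose $K\ge4$ such that $\eta(\rho)\le\eps$ for all $\rho\ge K/4$. If $m\le Kn$, apply Lemma~\ref{profiles} with $t=1$.

Otherwise, put $t=\lceil m/(Kn)\rceil$ and $m_0=\lfloor m/t\rfloor$. Then $Kn/4\le m_0\le Kn$ and $m(1-1/m_0)\le tm_0\le m$. Apply the lemma to $n,m_0,t$. For large $n$, inequalities \eqref{H3} and \eqref{H2} give
\[
\ln L\ge tm_0\big(\tfrac12\ln n-2\eps\big)\ge\tfrac m2\ln n-3\eps m\ge\ln H(n,m)-3\eps m.
\]
In both cases $L\ge e^{-3\eps m}H(n,m)$, and $L\ge2$ when $n$ and $m$ are large. Lemma~\ref{ties} turns the first profile into the one required in part (1). In the second profile, constant welfare makes every lottery ex-ante efficient and every outcome Pareto optimal. Replacing $\eps$ by $\eps/3$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{dich}}\label{pf:dich}

Follow the proof of Proposition~\ref{support}(2) on $X^*$. A dichotomous agent contributes at most one row to $M$, and an agent whose inequality is strict contributes none. Hence $s-2\le n-1$, so $s\le\ell$. This gives $\|\alpha\|_2\le H(n,\ell)=\ell^{(\ell-1)/2}2^{2-\ell}$.

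For the lower bound, apply Lemma~\ref{profiles}(1) with $K=t=1$ and with both $n$ and $m$ replaced by $\ell-2$. Add an agent whose top class is a single outcome with $\alpha_x>0$ and who is indifferent among the rest. There are at most $\ell-1\le n$ agents, the cone is $\R_+\alpha$, and $\alpha$ is improving. All outcomes are Pareto optimal, as in Lemma~\ref{ties}. Finally, $H(\ell-2,\ell-2)=\ell^{\ell/2}2^{-\ell-o(\ell)}$ by \eqref{H2}.\qed

\subsection{Proof of Proposition~\ref{three}}\label{pf:three}

Put $z_j=(-2)^j$. Let $X$ consist of the origin and the cyclic shifts of
\[
\pm(z_j,z_{j-1},z_{j-1})\quad(1\le j\le J),\qquad(z_0,-z_0,0),\qquad(-z_J,z_J,0).
\]
These are $6J+7$ vectors, each with coordinate sum zero. Agent $i$ ranks them by coordinate $i$. For $\alpha$ in the cone, the expression $\sum_i\sum_x\alpha_xx_i=0$ is a strictly positive combination of the weights of the proper upper contour sets. All those weights must vanish. The cone therefore consists of the vectors that sum to zero on every indifference class.

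Let $v_j^\pm,a,b\in\R^3$ collect the coordinates of $\alpha$ on the displayed families, indexed by the position to which the first entry is shifted. Define $P$ by $(Pa)_i=a_{i-1}$, with indices modulo three, and let $E=P+P^2$. The classes with nonzero values give
\[
v_j^\pm=-Ev_{j+1}^\pm\ \ (1\le j<J),\quad a=-Ev_1^+,\quad Pa=-Ev_1^-,\quad v_J^+=-Pb,\quad v_J^-=-b.
\]
Thus $a=-(-E)^JPb$ and $Pa=-(-E)^Jb$. Since $E$ is invertible and commutes with $P$, we get $P^2b=b$. So $b$ is a multiple of $\one$.

For $b=\one$, the equations have the unique solution $v_j^\pm=-(-2)^{J-j}\one$ and $a=-(-2)^J\one$. Each of the three classes with value zero then requires weight $(-2)^J-1$ at the origin. The cone is therefore spanned by a primitive vector with full support and with a coordinate of absolute value $2^J$. Apply Lemma~\ref{ties}. A certificate for a proper restriction would extend by zeros to a certificate without full support, which is impossible. The case $J=1$ is Example~\ref{ex}.\qed

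\appendix

\section{Layered matrices with large determinants}\label{appA}

Lemma~\ref{vol} is nearly tight when the agents' partitions are balanced and nearly pairwise independent. This appendix constructs such partitions.

Write $\ee(x)=\exp(2\pi\sqrt{-1}\,x)$, applied entrywise to matrices. Let $\|M\|_*$ be the sum of the singular values of $M$, and let $\|M\|_F$ be its Frobenius norm. The norm $\|M\|_*$ is at most $\sqrt{\operatorname{rank}M}\,\|M\|_F$. It does not increase when $M$ is multiplied by an orthogonal projection, and in particular when rows or columns are deleted. It is additive over groups of rows with mutually orthogonal spans.

We use the fractional form of the Frankl--R\"odl--Pippenger theorem \citep{Kahn}. \emph{For every $s$ and $\eps>0$, there is $\delta>0$ with the following property. Give nonnegative weights to the edges of a finite $s$-uniform hypergraph. Suppose that the edges containing any one vertex have total weight at most $1$, and those containing any two distinct vertices have total weight at most $\delta$. Then there is a matching whose size is at least $1-\eps$ times the total weight of all edges.}

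\begin{lemma}\label{diff}
Fix $k\ge2$. As $L\to\infty$, there are $L\times L$ matrices $D$ over $\Z_k$ with $\|\ee(jD/k)\|_*\ge(1-o(1))L^{3/2}$ for all $j=1,\dots,k-1$.
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1)$.

\smallskip\noindent\emph{Step 1: nonparallel frequencies.}
Define $f:(\R/\Z)^d\to\Z_k$ by $f(z)=\sum_l\lfloor kz_l\rfloor$. In one variable, the Fourier coefficient of $\ee(j\lfloor kz\rfloor/k)$ at $a$ vanishes unless $a\equiv j\pmod k$, in which case it is $k\int_0^{1/k}\ee(-az)\,dz\ne0$. Let $c_a$, for $a\in(j+k\Z)^d$, be the Fourier coefficients of $\ee(jf/k)$. The numbers $|c_a|^2$ form a product probability distribution. For large $d$, a vector drawn from it has both $j$ and $j-k$ among its coordinates with probability greater than $1-\eps^2$.

Let $\mathcal A_j$ consist of all such vectors in a large cube centered at zero, and put $\mathcal A=\bigcup_j\mathcal A_j$. Then
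\[
\sum_{a\in\mathcal A_j}|c_a|^2\ge1-\eps^2,\qquad\mathcal A_{k-j}=-\mathcal A_j,\qquad|c_{-a}|=|c_a|.
\]
The differences between the coordinates of any $a\in\mathcal A$ generate $k\Z$. Hence two vectors in $\mathcal A$ are parallel only if they are equal or opposite.

\smallskip\noindent\emph{Step 2: coefficients of nearly equal size.}
List $\mathcal A$ as pairs $\pm a^l$. For each $l$, choose $W_l\in\Z^d$ orthogonal to $\pm a^l$ and to no other vector of $\mathcal A$. For large $M$, the prime number theorem provides primes $p_l$ with $M\le p_l|c_{a^l}|^2\le(1+\eps)M$. Take $M$ so large that these primes exceed $k$, all the numbers $|a\cdot W_l|$, and the absolute values of all $2\times2$ minors of pairs of vectors in $\mathcal A$. Put $\Pi=\prod_lp_l$ and $\sigma=\Pi/M$. On $G=(\R/\Z)^d\times\prod_l\Z_{p_l}$, define
\[
F(z,y)=f\Big(z+\sum_lW_l\,y_l^2/p_l\Big).
\]
With respect to Haar probability measure, $\ee(jF/k)$ is within $L^2$-distance $\eps$ of
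\[
P_j(z,y)=\sum_{a\in\mathcal A_j}c_a\,\ee(a\cdot z)\prod_l\ee\big((a\cdot W_l)y_l^2/p_l\big).
\]
The $l$th factor is constant if $a=\pm a^l$. Otherwise, by the quadratic Gauss sum formula, all its Fourier coefficients have modulus $p_l^{-1/2}$. Thus $P_j=\sum_{s\in S_j}\gamma_s\chi_s$, where $\chi_s$ is the character indexed by $s\in\widehat G=\Z^d\times\prod_l\Z_{p_l}$, and
\[
S_j=\{(a,b):a\in\mathcal A_j,\ b_l=0\text{ for the $l$ with }a=\pm a^l\}.
\]
For $a=\pm a^l$ we have $|\gamma_s|^2=|c_a|^2p_l/\Pi$. Together with Parseval's identity, this gives
\begin{equation}\label{flat}
1\le\sigma|\gamma_s|^2\le1+\eps,\qquad(1-\eps)\sigma\le|S_j|\le\sigma,\qquad S_{k-j}=-S_j.
\end{equation}

\smallskip\noindent\emph{Step 3: packing the frequencies.}
Let $\Gamma=\Z_Q\times(\Z_\Pi)^\nu$, where $Q>\Pi$ is prime. Choose a uniformly random homomorphism $\lambda:\widehat G\to\Gamma$. It has the form $\lambda(a,b)=\sum_ia_i\theta_i+\sum_lb_l\tau_l$. Here all $\theta_i$ and $\tau_l$ are independent, $\theta_i$ is uniform in $\Gamma$, and $\tau_l$ is uniform among the $p_l^\nu$ elements annihilated by $p_l$.

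Let $s=(a,b)$ and $s'=(a',b')$ belong to $\bigcup_jS_j$. Some coordinate of $a$ lies in $\{1,\dots,k-1\}$ and is coprime to $|\Gamma|$. So $\lambda(s)$ is uniform, even conditionally on all $\tau_l$. If $s'\ne\pm s$, then for all $\beta,\beta'\in\Gamma$,
\begin{equation}\label{pair}
\Pr[\lambda(s)=\beta,\ \lambda(s')=\beta']\le2^{-\nu}/|\Gamma|.
\end{equation}
Indeed, if $a'\ne\pm a$, some $2\times2$ minor of $a,a'$ is coprime to $|\Gamma|$, and the pair is uniform in $\Gamma^2$. If $a'=\pm a$, then $\lambda(s'\mp s)$ is a nontrivial combination of the $\tau_l$ and takes each value with probability at most $2^{-\nu}$.

Call $\lambda$ \emph{good} if it is injective on each $S_j$. Since $|\Gamma|$ is odd, $\Pr[\lambda(s)=\lambda(-s)]=1/|\Gamma|$. With \eqref{pair}, this shows that $\lambda$ is good with probability at least $1-k\sigma^22^{-\nu}$.

Form a hypergraph on the pairs $(j,\beta)\in\{1,\dots,k-1\}\times\Gamma$, identifying $(j,\beta)$ with $(k-j,-\beta)$. Each good $\lambda$ gives the edge $\{(j,\lambda(s)):1\le j<k,\ s\in S_j\}$, which has $\frac12\sum_j|S_j|$ vertices. Give it weight $\Pr[\lambda]\,|\Gamma|/\sigma$, adding the weights of coinciding edges.

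By symmetry, this edge contains $(j,\beta)$ exactly when $\beta\in\lambda(S_j)$. The weight at a vertex is therefore at most $|S_j|/\sigma\le1$. Two distinct vertices can only come from frequencies $s'\ne\pm s$, so \eqref{pair} bounds the weight at a pair by $\sigma2^{-\nu}$. The total weight is at least $(1-k\sigma^22^{-\nu})|\Gamma|/\sigma$.

Fix $\nu$ large, independently of $Q$. The matching theorem gives homomorphisms $\lambda_1,\dots,\lambda_T$, with $T=\lceil(1-\eps)|\Gamma|/\sigma\rceil$, such that
\begin{equation}\label{inj}
(u,s)\mapsto\lambda_u(s)\quad\text{is injective on }\{1,\dots,T\}\times S_j\text{ for each }j.
\end{equation}

\smallskip\noindent\emph{Step 4: the matrix.}
Let $\lambda_u^*:\widehat\Gamma\to G$ be the dual homomorphism, so that $\chi_s(\lambda_u^*x)=x(\lambda_u(s))$. For $g\in G$, define a matrix of order $L=T|\Gamma|$, indexed by $\{1,\dots,T\}\times\widehat\Gamma$, by
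\[
D_{(u,x),(v,y)}=F(g+\lambda_v^*x+\lambda_u^*y).
\]
Let $M_j$ be the matrix obtained by evaluating $P_j$ at the same points. Its entries are $\sum_{s\in S_j}\gamma_s\chi_s(g)\,x(\lambda_v(s))\,y(\lambda_u(s))$. This expresses $M_j$ as a sum of rank-one matrices indexed by $(u,v,s)$. The left vector is $x\mapsto x(\lambda_v(s))$ on row block $u$, and the right vector is $y\mapsto y(\lambda_u(s))$ on column block $v$. By \eqref{inj}, the left vectors are pairwise orthogonal, as are the right vectors. All have length $\sqrt{|\Gamma|}$. Hence \eqref{flat} gives
\[
\|M_j\|_*=T^2|\Gamma|\sum_{s\in S_j}|\gamma_s|\ge(1-\eps)T^2|\Gamma|\sqrt\sigma\ge(1-\eps)^{3/2}L^{3/2}.
\]
The average over $g$ of $\sum_j\|\ee(jD/k)-M_j\|_F^2$ is at most $k\eps^2L^2$. So for some $g$ and all $j$,
\[
\|\ee(jD/k)\|_*\ge\big((1-\eps)^{3/2}-\eps\sqrt k\big)L^{3/2}.
\]
As $Q$ runs through the primes, $L$ is asymptotic to a constant times $Q^2$, and the ratio of consecutive orders tends to one. Adding arbitrary rows and columns covers the intermediate orders. Since $\eps$ was arbitrary, the lemma follows.
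\end{proof}

\begin{proof}[Proof of Lemma~\ref{det}]
To a list of functions $Z_i:Y\to\Z_{k_i}$, associate the matrix $\Phi$ whose rows are $y\mapsto\ee(jZ_i(y)/k_i)$ for $1\le j<k_i$.

\smallskip\noindent\emph{Equal numbers of levels.}
For fixed $k$ and $q\to\infty$, we find $\lfloor q/(k-1)\rfloor$ functions from a $q$-element set to $\Z_k$ with $\|\Phi\|_*\ge(1-o(1))q^{3/2}$. Fix $t$, and put $L=\lfloor q/k^t\rfloor$ and $Y=\{1,\dots,L\}\times\Z_k^t$. For $l=1,\dots,t$, take a matrix $D^l$ of order $Lk^{l-1}$ from Lemma~\ref{diff}. Each row $i$ defines the function
\[
(y_0,\dots,y_t)\mapsto D^l_{i,(y_0,\dots,y_{l-1})}+y_l.
\]
Rows of $\Phi$ with different pairs $(l,j)$ are orthogonal, as one sees by summing over the coordinate with the larger index $l$. The group $(l,j)$ has norm at least $(1-o(1))Lk^{l-1}\sqrt{|Y|}$. We obtain $L(k^t-1)/(k-1)$ functions with $\|\Phi\|_*\ge(1-k^{-t}-o(1))q^{3/2}$. Add points and functions arbitrarily to reach the required numbers. The claim follows because $t$ is arbitrary.

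\smallskip\noindent\emph{Mixed numbers of levels.}
Let $q$ be the largest prime not exceeding $\sqrt r$. For each $k$, divide the indices with $k_i=k$ into batches of size $\lfloor q/(k-1)\rfloor$ and a remainder. Each batch or remainder accounts for at most $q$ rows, so there are at least $q-K$ full batches. Give $q-K$ of them distinct labels $c\in\Z_q$. For the batch labeled $c$, compose the functions just constructed with the map $(x,y)\mapsto x+cy$ on $\Z_q^2$. Its matrix has norm at least $(1-o(1))q^2$.

Subtracting from each row its mean is an orthogonal projection. It changes the matrix of a batch by a matrix of rank at most one and norm at most $q^{3/2}$. After centering, different batches are orthogonal, because the corresponding linear forms are pairwise independent. Extend the functions arbitrarily to $r$ points, and choose the remaining functions arbitrarily. The resulting $r\times r$ matrix satisfies $\|\Phi\|_*\ge(1-o(1))r^{3/2}$. Its singular values $s_l$ therefore satisfy
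\[
\sum_l(s_l-\sqrt r)^2=2r^2-2\sqrt r\,\|\Phi\|_*=o(r^2).
\]
By interlacing, $\Phi-\one\one^T$ has $r'=r-o(r)$ singular values of size at least $(1-o(1))\sqrt r$.

\smallskip\noindent\emph{The determinant.}
Let $A_0$ be the layered matrix whose rows are the indicators of $\{Z_i=l\}$ for $1\le l<k_i$. Then $\Phi-\one\one^T=VA_0$, where $V$ is block diagonal with blocks $V_i=(\ee(jl/k_i)-1)_{1\le j,l<k_i}$. Since $V_i^*V_i=k_i(I+\one\one^T)$, all singular values of $V$ are at least one, and $|\det V|^2=\prod_i k_i^{k_i}$.

The product of the $r'$ largest singular values of a matrix is the operator norm of its matrix of $r'\times r'$ minors, and it is submultiplicative. For $V$, this product is at most $|\det V|$. As $\binom r{r'}=e^{o(r)}$, some $r'\times r'$ submatrix of $A_0$ has squared determinant at least $e^{-o(r)}r^{r'}/\prod_i k_i^{k_i}$.

Keep this submatrix and replace all other entries by zero. Split the $g=r-r'$ remaining rows into $K$ groups, of sizes $g_1,\dots,g_K$, each containing at most one row from any layer. Split the remaining columns into groups of the same sizes. Fill the $l$th diagonal block with a zero-one matrix of squared determinant at least $g_l!/4^{g_l}$. Such a matrix exists: a random sign matrix of order $g_l+1$ has mean squared determinant $(g_l+1)!$, and normalizing its first row and column reduces it to a zero-one matrix of order $g_l$ at the cost of a factor $2^{g_l}$ in the determinant.

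The resulting matrix is layered. The new blocks multiply the squared determinant by at least $g!/(4K)^g$, which is $r^ge^{-o(r)}$ because $g=o(r)$.
\end{proof}

\section{From determinants to denominators}\label{appB}

We use the theorem of \citet{Iwa} on Jacobsthal's problem. \emph{There is an absolute constant $C_0$ such that, for any $\omega\ge2$ distinct primes, every run of at least $C_0(\omega\ln\omega)^2$ consecutive integers contains one divisible by none of them.} Together with the Chinese remainder theorem, it has the following consequence for large $r$. If one residue is forbidden modulo each of at most $r^2$ primes, then some integer in $\{0,\dots,r^5\}$ avoids all the forbidden residues.

\begin{proof}[Proof of Lemma~\ref{denom}]
Put $h=\lceil r^{2/3}\rceil$ and $\delta=r^{-1/4}$. The corank of a square matrix is its order minus its rank.

\smallskip\noindent\emph{Step 1: corank less than $h$ modulo every prime.}
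A \emph{cell} is the part of one column lying in one layer. It is either zero or a unit vector. Obtain $A'$ from $A$ by resampling each cell independently with probability $\delta$. A resampled cell equals each unit vector with probability $\theta$ and is zero otherwise. The matrix $A'$ is layered and has independent columns, so
\[
\mathbb E\det A'=\det\big((1-\delta)A+\delta\theta\,\one\one^T\big)=:\phi(\theta).
\]
The function $\phi$ is affine, so $\phi(0)=2\phi(\frac1{4K})-\phi(\frac1{2K})$. Choose $\theta\in\{\frac1{4K},\frac1{2K}\}$ with $|\phi(\theta)|\ge(1-\delta)^r|\det A|/3$. Each cell now takes each of its possible values with probability at least $\delta/(4K)$.

Fix a prime $p$ and a subspace $V\subset\mathbb F_p^r$ of codimension at least $h$. We claim that a column of $A'$ lies in $V$ with probability at most $(1-\delta/(4K))^{h/K}$. Let $V_l$ be spanned by $V$ and the unit vectors of the first $l$ layers. Then $V_l\ne V_{l-1}$ for at least $h/K$ indices $l$. Write the column as a sum of its cells $v_l$. Membership in $V$ requires $v_l+v_{l+1}+\dots\in V_{l-1}$ for every $l$. Reveal the cells from last to first. If $V_l\ne V_{l-1}$, some unit vector of layer $l$ lies outside $V_{l-1}$. Either that value of $v_l$ or the value zero violates the requirement. This proves the claim.

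If $A'$ has corank at least $h$ modulo $p$, then some $h$ columns lie in the span of the others. By the claim and a union bound, this has probability at most $2^r\exp(-\delta h^2/(4K^2))$. Let $\mathcal E$ be the event that it happens for some prime $p\le r^r$. Since $|\det A'|\le r^r$,
\[
\mathbb E\big[|\det A'|\,\one_{\mathcal E}\big]\le r^{2r}2^r\exp\big(-r^{13/12}/(4K^2)\big)<1
\]
for large $r$. Hence some realization outside $\mathcal E$ has
\[
|\det A'|\ge(1-\delta)^r|\det A|/3-1\ge e^{-o(r)}|\det A|\ge2.
\]
Primes above $r^r$ do not divide this determinant. So the corank is less than $h$ modulo every prime.

\smallskip\noindent\emph{Step 2: corank at most one.}
Let $B$ be a nonsingular matrix of order at most $2r$ with entries in $\{0,\dots,r^5\}$. For large $r$, we have $|\det B|\le(2r^6)^{2r}\le2^{r^2}$, so at most $r^2$ primes divide $\det B$. For each such prime $p$, choose a nonzero linear functional over $\mathbb F_p$ that vanishes on the columns of $B$.

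Choose the coordinates of a vector $b$ in order. At coordinate $j$, consider the functionals whose last nonzero coefficient is in position $j$. Requiring them to be nonzero at $b$ forbids one residue of $b_j$ modulo each corresponding prime. We can therefore take $b_j\in\{0,\dots,r^5\}$. The resulting vector lies outside the column space of $B$ modulo every prime dividing $\det B$. Choose $c^T$ outside the row space in the same way, and form
\[
B^+=\begin{pmatrix}B&b\\c^T&a\end{pmatrix},\qquad\det B^+=(a-c^TB^{-1}b)\det B.
\]
Modulo a prime dividing $\det B$, the rank rises by two, so the corank falls by one. Modulo any other prime, the corank of $B^+$ is at most one. For one of the choices $a\in\{0,2\}$, we have $|\det B^+|\ge|\det B|$.

Starting from $A'$, repeat this operation $h$ times. The resulting matrix $B$ satisfies (1) and (2), and it has corank at most one modulo every prime. Choose $b$ and $c$ once more, and take $a=0$. Then $B^+$ is invertible modulo every prime dividing $\det B$. Thus $c^TB^{-1}b=-\det B^+/\det B$ is in lowest terms, which proves (3).
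\end{proof}

\end{document}
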